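# SOLVING STAR-CONVEX AND $P_*(\kappa)$ LINEAR COMPLEMENTARITY PROBLEMS BY $\mathrm{poly}(n,\kappa)$ LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scheme is presented which finds an exact solution of the linear complementarity problem $x\ge0$, $Mx+q\ge0$, $x^T(Mx+q)=0$ of order $n$ for two nonmonotone classes. If the complementarity gap is star-convex on the feasible region about some solution (Shiau's Condition (A)), then $O(n^8\log^2n)$ linear programs suffice, whatever $M$ and $q$ may be. If the problem is feasible and $M$ is a $P_*(\kappa)$-matrix, the number is polynomial in $n$ and $\kappa$. Each program has $O(n)$ variables and constraints. The remaining work per program is a number of real arithmetic operations, comparisons and square roots polynomial in $n$. Together with the recent solution of Smale's ninth problem, this gives strongly polynomial algorithms, in the real-number model with square roots, under Condition (A) and for polynomially bounded $\kappa$.

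AMS (MOS) Classification: 90C33, 90C60, 65K05

Key Words: Linear complementarity, iterative linear programming, sufficient matrices, strongly polynomial reduction

## SIGNIFICANCE AND EXPLANATION

Iterative methods reach an exact solution of a complementarity problem by making the gap smaller than a threshold which depends on the data. For real data this threshold can be arbitrarily small. We show that, for the two classes above, linear programs can skip all but polynomially many orders of magnitude of the gap. In the sense of operation counts, these nonconvex problems are therefore no harder than linear programming, up to a factor polynomial in $n$ and $\kappa$.

## 1. INTRODUCTION

Given a real $n$-by-$n$ matrix $M$, $n\ge2$, and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.\tag{1.1}$$

A point satisfying the two inequalities is *feasible*. Shiau [15] attacked (1.1) by a sequence of linear programs (LPs). He proved that finitely many suffice in several cases, without bounding their number. One case is that $M$ is a P-matrix. Another is his

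**Condition (A).** Some solution $\bar x$ satisfies $(x-\bar x)^TM(x-\bar x)\ge0$ for every feasible $x$.

This says that $x^T(Mx+q)$ is star-convex about $\bar x$ on the feasible region. It holds, for example, for every principal pivot transform of a problem with $M$ copositive and $q\ge0$. Even the solution set may be nonconvex, as it is for $M=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $q=0$.

We give a different scheme, which needs only $O(n^8\log^2n)$ LPs under Condition (A). It needs $\mathrm{poly}(n,\kappa)$ LPs for a feasible problem with a $P_*(\kappa)$-matrix, that is, a matrix satisfying

$$\xi^TM\xi\ \ge\ -4\kappa\sum_i\max\{\xi_i(M\xi)_i,0\}\qquad\text{for all }\xi\in\mathbb R^n.\tag{1.2}$$

Every P-matrix satisfies (1.2) for some $\kappa\ge0$ [10], and $\kappa=0$ is the positive semidefinite case.

An *operation* means an exact real addition, subtraction, multiplication, division, comparison or square root. Every LP below has $O(n)$ variables and constraints, and every count of LPs allows $\mathrm{poly}(n)$ further operations per LP. We make no claim about the bit lengths of intermediate numbers.

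The known polynomial bounds for these classes depend on the input length $L$. Kojima, Megiddo, Noma and Yoshise [10] solve $P_*(\kappa)$ problems in $O((1+\kappa)\sqrt nL)$ interior point steps. The dependence on $\kappa$ has recently been improved [11, 12], but $L$ remains. Bounds for other nonmonotone classes likewise involve $L$ or the accuracy [3, 18]. Bounds in terms of $n$ alone are known for special matrices [13], and the extensions [4, 6] of Tardos's theorem [16] to convex quadratic programs depend on the size of matrix entries. We know of no earlier polynomial bound free of $L$ under Condition (A) or for general $P_*(\kappa)$-matrices with $\kappa>0$, even with an LP solver available.

Several ideas are borrowed. The cut and the descent step are those of [15] and [5]. Measuring progress by variables whose magnitude has become known goes back to [16, 17], and coordinatewise maxima on a logarithmic scale are used in [1, 2]. Our balanced vectors resemble Isbell's extremal functions [8]. Lemma 4.6 is a multiplicative analogue of a lemma of Goemans reported in [14].

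We now fix notation. Let $N=2n$ and $\nu=N+2$. Write $z=(x,w)\in\mathbb R^N$, and let $j'$ be the index complementary to $j$. Put

$$\mathcal F=\{z\ge0: w=Mx+q\},\qquad f(z)=x^Tw,\qquad \langle z,v\rangle=\sum_{j=1}^Nz_{j'}v_j .$$

Thus $\langle z,z\rangle=2f(z)$, and a *solution* is a zero of $f$ in $\mathcal F$. We assume $\mathcal F\neq\emptyset$, which one LP decides. Maxima and inequalities of vectors are componentwise, and logarithms have base 2. For $K\ge1$ and $0<\theta\le1$ we use two conditions.

**Condition $(A_K)$.** Some solution $\bar z$ satisfies $\langle z,\bar z\rangle\le Kf(z)$ for all $z\in\mathcal F$.

**Condition $(C_\theta)$.** For each $z\in\mathcal F$, some $v\in\mathcal F$ satisfies $\langle z,v\rangle\le(2-\theta)f(z)$.

In the language of [15], $(C_\theta)$ says that the cut with parameter $\theta$ is never an overcut. The numbers $K$ and $\theta$ are given to the scheme.

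## 2. THE BASIC IDEA

Both of our classes satisfy both conditions.

**2.1 Lemma.** (i) Condition (A) implies $(A_1)$ and $(C_1)$.

(ii) If $M$ is a $P_*(\kappa)$-matrix, then $(A_K)$ and $(C_\theta)$ hold with $K=1+4\kappa$ and $\theta=1/(4K)$.

*Proof.* For (i), note that $(x-\bar x)^TM(x-\bar x)=f(z)-\langle z,\bar z\rangle$, and take $v=\bar z$. For (ii), see Appendix. □

A *halving* is any procedure which, given $z\in\mathcal F$, returns $\tilde z\in\mathcal F$ with $f(\tilde z)\le f(z)/2$. Condition $(C_\theta)$ is used only to supply one.

**2.2 Lemma.** Under $(C_\theta)$, a halving can be carried out with $O(n^3/\theta^3)$ LPs.

*Proof.* See Appendix. □

From now on assume $(A_K)$. Every $z\in\mathcal F$ then gives the *cut*

$$z_{j'}\,\bar z_j\le Kf(z),\qquad j=1,\dots,N.\tag{2.1}$$

Call $u\in\mathbb R^N$ a *bound* if $\bar z\le u$.

**2.3 Lemma.** With $O(n)$ LPs one can compute a vector which is a bound for some solution $\bar z$ satisfying $(A_K)$.

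*Proof.* See Appendix. □

We fix this $\bar z$, which is unknown to the scheme. To *tighten* a bound, replace each $u_j$ by $\max\{z_j:z\in\mathcal F,\ z\le u\}$. The result is a *tight* bound. Its *center* $\hat z$ is the average of the $N$ maximizers, so

$$\hat z\in\mathcal F,\qquad u/N\le\hat z\le u.$$

A point with a small gap yields a bound with small complementary products.

**2.4 Lemma.** Given a bound $u$, a number $\mu>0$ and $z\in\mathcal F$ with $f(z)\le\mu$, one can compute with $O(n^2)$ LPs a bound $\tilde u\le u$ such that $\tilde u_j\tilde u_{j'}\le K^2N^4\mu$ for all $j$.

*Proof.* First lower $u$ by (2.1), so that $z_{j'}u_j\le K\mu$ for all $j$. Then repeat the following step.

Tighten $u$, and let $m=u_ju_{j'}$ be the largest complementary product. Stop if $m\le K^2N^4\mu$. Otherwise let $t=\sqrt{\mu/m}<1/(KN^2)$ and $v=(1-t)z+t\hat z$. Then

$$f(v)\le\mu+tNK\mu+t^2nm\le(n+2)\mu\le N\mu,\qquad v\ge tu/N.$$

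The cut at $v$ bounds $\bar z_j$ by $KN^2\mu/(tu_{j'})$ and $\bar z_{j'}$ by $KN^2\mu/(tu_j)$. Lower $u$ accordingly. These two numbers have product $K^2N^4\mu$, so this pair is never chosen again. □

Lemmas 2.2 and 2.4 shrink the products at a linear rate. That is not enough, because the positive coordinates of $\bar z$ may differ by arbitrarily many orders of magnitude. We need a step which goes directly to a scale at which a new coordinate of $\bar z$ is comparable with its bound.

## 3. THE ITERATIVE SCHEME

For a bound $u$ and $\rho\ge1$ put

$$Z(u,\rho)=\{j:\bar z_j>u_j/\rho\},\qquad G=K\nu^{28}.$$

The set $Z(u,\rho)$ lies in the support of $\bar z$, so it has at most $n$ elements. It can only grow when $u$ decreases or $\rho$ increases. The required step, called the *search*, has the following properties.

**3.1 Proposition.** Assume $(A_K)$. Let $u$ be a tight bound, $B\subseteq\operatorname{supp}u$ and $\rho\ge1$. With $O(n^6\log^2n)$ LPs and $O(\log(nK\rho))$ halvings, the search either finds a solution, or returns a bound $\tilde u\le u$ and at most one index $j\in B$. In the latter case at least one of the following holds:

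(a) $Z(\tilde u,G\rho)$ contains an index outside $B$;

(b) an index $j$ is returned, and $j\notin Z(u,\rho)$.

*Proof.* See Section 4. □

The scheme does not need to know which alternative holds.

**3.2 The Scheme**

(0) *Initialization.* Compute a bound $u$ by Lemma 2.3. Let $\rho=1$.

(1) *Iteration.* Let $B=\{1,\dots,N\}$. Repeat the following until a search returns no index:

- Tighten $u$, replace $B$ by $B\cap\operatorname{supp}u$, and run the search.
- Stop if it finds a solution. Otherwise replace $u$ by $\tilde u$ and delete the returned index, if any, from $B$.

Then replace $\rho$ by $G\rho$ and begin the next iteration. □

**3.3 Theorem.** Under $(A_K)$, Scheme 3.2 finds a solution of (1.1) with $O(n^8\log^2n)$ LPs and $O(n^3\log(nK))$ halvings. If $(C_\theta)$ also holds, the total number of LPs, including those for the halvings, is

$$O\big(n^8\log^2n+n^6\theta^{-3}\log(nK)\big).$$

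*Proof.* An iteration contains at most $N+1$ searches. Consider an iteration which ends without a solution, and let $Z$ be the set $Z(u,\rho)$ at its start. Throughout the iteration $Z\subseteq Z(u,\rho)\subseteq\operatorname{supp}u$.

The last search returns no index, so it satisfies (a). Consider the first search which satisfies (a). All earlier ones satisfy (b), so $Z\subseteq B$ when it is run. Hence $Z(\tilde u,G\rho)$ strictly contains $Z$. The set $Z(u,\rho)$ is therefore strictly larger at the start of the next iteration.

This can happen at most $n$ times. So a solution is found within $n+1$ iterations, there are $O(n^2)$ searches, and $\rho\le G^n$ in each. The counts follow from Proposition 3.1 and Lemma 2.2. □

**3.4 Corollary.** An exact solution of a feasible LCP can be found with

(i) $O(n^8\log^2n)$ LPs if Condition (A) holds;

(ii) $O\big(n^8\log^2n+n^6(1+\kappa)^3\log(n+n\kappa)\big)$ LPs if $M$ is a $P_*(\kappa)$-matrix and $\kappa$ is given.

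If $\kappa$ is not given, the number in (ii) remains polynomial in $n$ and $\kappa$.

*Proof.* Combine Lemma 2.1 and Theorem 3.3. For unknown $\kappa$, try $1,2,4,\dots$. Abandon a run if it exceeds its bound, meets an impossible step, or returns a point which is not a solution. □

Smale's ninth problem was solved by OpenAI in 2026; see [19] and the account in its Section 1.2. The result is that an LP with real data can be solved by a number of arithmetic operations and comparisons polynomial in the numbers of variables and constraints. We use it only for the following immediate consequence.

**3.5 Corollary.** In the real-number model with square roots, (1.1) can be solved in $\mathrm{poly}(n)$ operations under Condition (A). For a $P_*(\kappa)$-matrix it can be solved, or shown infeasible, in $\mathrm{poly}(n,\kappa)$ operations. □

Since $\kappa$ can be exponentially large in $L$, this does not settle the complexity of the general P-matrix LCP.

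## 4. AN LP-BASED IMPLEMENTATION OF THE SEARCH

Fix $u$, $B$ and $\rho$ as in Proposition 3.1. Let

$$J=\operatorname{supp}u,\qquad R=J\setminus B,\qquad m=\max_ju_ju_{j'}.$$

If $m=0$, the center is a solution, so assume $m>0$.

As long as $\bar z_R$ is negligible, the feasible region looks like a cone. From this cone we construct candidate bounds at every scale. Candidates which contain suitable feasible points turn out to be true bounds, up to a controlled factor. The other candidates give either a lower bound on some coordinate of $\bar z$ or an index to delete. Bisection brings two candidates of opposite kinds close together.

Let $I=R\cup\{0,0'\}$, where $0$ and $0'$ are new indices. Then $|I|\le\nu$. The *pairs of $I$* are $\{0,0'\}$ and the complementary pairs contained in $R$. For $\Delta\in\mathbb R^N$ supported on $J$, define $\pi(\Delta)\in\mathbb R^I_+$ by

$$\pi_0(\Delta)=\max_{j\in J}\frac{|\Delta_j|}{u_j},\qquad \pi_{0'}(\Delta)=\max_{j\in B}u_j|\Delta_{j'}|,\qquad \pi_k(\Delta)=|\Delta_k|\quad(k\in R).$$

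An empty maximum is zero. Each $\pi_i$ is a seminorm. Put

$$\begin{aligned}
C&=\{\Delta=(\xi,M\xi):\operatorname{supp}\Delta\subseteq J,\ \Delta_R\ge0\},\\
\mathcal K&=\{p\in\mathbb R^I: p\ge\pi(\Delta)\text{ and }p_R=\Delta_R\text{ for some }\Delta\in C\},\\
Q_k&=\{p\in\mathcal K:p_k=1\}\qquad(k\in R),\\
V_0&=\{v\in\mathcal F:v\le u\},\qquad V_j=\{v\in V_0:v_j\ge u_j/\rho\}\quad(j\in B),\\
W_j&=\{p\in\mathbb R^I:p\ge\pi(v)\text{ for some }v\in V_j\}\qquad(j\in B\cup\{0\}).
\end{aligned}$$

Every $V_j$ is nonempty because $u$ is tight. Every $p\in\mathcal K$ satisfies $p_k\le u_kp_0$ for $k\in R$.

The *data* of the search are the entries of $M,q,u,u/\rho$ and the numbers $2$ and $\nu$. There are $O(n^2)$ of them. A *basic number* is a quotient of two determinants of order $O(n)$ whose entries are, up to sign, $0$, $1$ or data. A vector is *basic* if its entries are.

The sets $Q_k$ and $W_j$ are projections of linear systems with $O(n)$ variables and constraints and with such entries. By Cramer's rule, a solvable LP over a system of this kind has a basic optimal solution, *whatever its objective*. One is obtained from any optimal solution in $\mathrm{poly}(n)$ operations. We always keep the auxiliary vector $\Delta$ or $v$ together with $p$.

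**4.1 Lemma.** Let $Q$ be a nonempty set $Q_k$ or $W_j$. Let $\emptyset\ne S\subseteq I$, $y_S>0$ and

$$\lambda=\min_{p\in Q}\max_{i\in S}p_i/y_i.$$

Three LPs give $\lambda$, a basic $p\in Q$ with $p_S\le\nu\lambda y_S$, and, if $\lambda>0$, a basic $h\in\mathbb R^S_+$ such that

$$h^Ty_S=1/\lambda,\qquad h^T\tilde p_S\ge1\quad\text{for all }\tilde p\in Q.$$

*Proof.* To get $p$, minimize $\sum_{i\in S}p_i/y_i$ over $Q$. By Farkas' lemma, the vectors $h\ge0$ with $h^T\tilde p_S\ge1$ on $Q$ form the projection of another system of the kind above. Minimize $h^Ty_S$ over it. By LP duality the minimum is $1/\lambda$. □

Call $y\in\mathbb R^I_+$ *admissible* if

$$y_iy_{i'}\le1\quad\text{for every pair of }I,\tag{4.1}$$

and for each $k\in R$ with $y_k>0$ we have a basic *witness* $p^k\in\mathcal K$ such that

$$p^k_k>0,\qquad y_k\,p^k\le p^k_k\,y.\tag{4.2}$$

Thus a multiple of $p^k$ lies below $y$ and equals it in coordinate $k$. Witnesses are inherited when vectors are scaled, when their maximum is taken, and when $y_{0'}$ is increased.

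Call an admissible $y>0$ *balanced* if we also have a union $S\supseteq\{0,0'\}$ of pairs of $I$, and basic vectors $h^k\in\mathbb R^S_+$ for $k\in I\setminus S$, such that $p_k\le(h^k)^Tp_S$ for all $p\in\mathcal K$ and

$$y_iy_{i'}=1\quad(i\in S),\qquad h^k_iy_i\le\nu y_k\quad(i\in S,\ k\in I\setminus S).\tag{4.3}$$

**4.2 Lemma.** Suppose that every $Q_k$ is nonempty. An admissible $y$ with $y_0y_{0'}=1$ can be increased to a balanced vector with $O(n^2)$ LPs, without changing $y_0$ or $y_{0'}$.

*Proof.* Repeat the following pass. Let $S$ be the union of the pairs with $y_iy_{i'}=1$. For each $k\in I\setminus S$, apply Lemma 4.1 to $Q_k$ to obtain $\lambda_k,p^k,h^k$. Here $\lambda_k>0$ because $p_0\ge1/u_k$ on $Q_k$. By homogeneity, $p_k\le(h^k)^Tp_S$ on $\mathcal K$. Put

$$\zeta=\max_{k\in I\setminus S}\frac{p^k}{\nu\lambda_k},$$

so that $\zeta_S\le y_S$. Replace $y$ by $\max(y,t\zeta)$, where $t\le1$ is the largest number which preserves (4.1). Explicitly, $t$ is the least of $1$ and the finite numbers $1/(y_i\zeta_{i'})$ and $(\zeta_i\zeta_{i'})^{-1/2}$, for paired indices $i$. The new vector is admissible, and $y_S$ is unchanged.

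If $t<1$, a new pair has product 1. This happens at most $n$ times. If $t=1$, then $h_i^ky_i\le1/\lambda_k\le\nu y_k$, so $y$ is balanced and we stop. □

We call this procedure *completion*. The next lemma limits how far it can move.

**4.3 Lemma.** If $y$ is balanced, $\tilde y$ is admissible and $\tilde y\ge y/\gamma$ with $\gamma>0$, then $\tilde y\le\nu^2\gamma y$.

*Proof.* For $i\in S$ we have $\tilde y_i\le1/\tilde y_{i'}\le\gamma/y_{i'}=\gamma y_i$. For $k\notin S$, take $p\in\mathcal K$ with $p\le\tilde y$ and $p_k=\tilde y_k$. Then

$$\tilde y_k\le(h^k)^T\tilde y_S\le\gamma(h^k)^Ty_S\le\nu^2\gamma y_k.\qquad\square$$

For a balanced $y$ write

$$s=y/y_0,\qquad \mu=y_0^{-2}.$$

Then $s_0=1$, $s_{0'}=\mu$, and $s_is_{i'}\le\mu$ on every pair of $I$, with equality on $S$.

To *classify* $y$, apply Lemma 4.1 to each $W_j$, with index set $I$ and vector $s$. If all the resulting values $\lambda$ are at most $2\nu$, we get basic points $v^j\in V_j$ with

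$$\pi(v^j)\le2\nu^2s\qquad(j\in B\cup\{0\}).\tag{4.4}$$

We then call $y$ *wide*. Otherwise we get an index $j\in B\cup\{0\}$ and a basic $h\ge0$ such that $h^T\pi(v)\ge1$ on $V_j$ and

$$h_is_i\le1/(2\nu)\qquad(i\in I).\tag{4.5}$$

We then call $y$ *narrow, with index $j$*. Since (4.5) gives $h^Ts\le1/2$, in this case

$$\text{no }v\in V_j\text{ satisfies }\pi(v)\le s.\tag{4.6}$$

**4.4 Lemma.** Let $y$ be balanced and satisfy (4.4). Then one can compute $z\in\mathcal F$ with $f(z)\le5\nu^5\mu$ in $\mathrm{poly}(n)$ operations. Moreover,

$$\pi(\bar z)\le Hs,\qquad\text{where } H=20K\rho\nu^9.$$

*Proof.* For each $k\in R$, the witness gives $\Delta^k\in C$ with $\pi(\Delta^k)\le s$ and $\Delta^k_k=s_k$. Their sum $\Delta\in C$ satisfies $\Delta_R\ge s_R$ and $\pi(\Delta)\le\nu s$. In particular $|\Delta|\le\nu u$.

The average $v$ of the points $v^j$ lies in $V_0$. It satisfies $\pi(v)\le2\nu^2s$ and $v_B\ge u_B/(\nu\rho)$. Put $z=v+\Delta/(2\nu^2\rho)$. Then

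$$z_B\ge\frac{u_B}{2\nu\rho},\qquad z_R\ge\frac{s_R}{2\nu^2\rho},\qquad z\le2u,\qquad \pi(z)\le3\nu^2s.$$

Also $z$ vanishes outside $J$, so $z\in\mathcal F$. A complementary pair meeting $B$ contributes at most $2\pi_{0'}(z)\le6\nu^2\mu$ to $f(z)$. A pair inside $R$ contributes at most $9\nu^4\mu$. The others contribute nothing. Hence $f(z)\le9n\nu^4\mu\le5\nu^5\mu$.

Let $A=10K\rho\nu^7$. The cut (2.1) at $z$ gives

$$\bar z_k\le A\mu/s_{k'}=As_k\quad(k\in S\cap R),\qquad u_j\bar z_{j'}\le A\mu\quad(j\in B).$$

Since $\pi_0(\bar z)\le1$, we have $\pi_i(\bar z)\le As_i$ for all $i\in S$.

For the remaining coordinates consider $\bar\Delta=\bar z-v+2\nu^2\Delta$. It satisfies $\bar\Delta_R\ge\bar z_R\ge0$, so $\bar\Delta\in C$ and $\pi(\bar\Delta)\in\mathcal K$. For $i\in S$,

$$\pi_i(\bar\Delta)\le(A+2\nu^2+2\nu^3)s_i\le2As_i.$$

For $k\in I\setminus S$, (4.3) now yields $\bar z_k\le\bar\Delta_k\le2A(h^k)^Ts_S\le2A\nu^2s_k$. □

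Plain bisection would take a number of steps depending on the data. To avoid this, we keep all vectors for which the current certificates remain valid. After $y$ has been classified, fix $S$ and the vectors $p^k,h^k$ and $v^j$ or $h$. The *cell* of $y$ is the set of all positive vectors satisfying (4.1)–(4.3) and either (4.4) or (4.5), as appropriate. Lemma 4.4 applies to every member of a wide cell, and (4.6) to every member of a narrow cell.

The *distance* between two cells is

$$D^*=\min\{\|\log y^+-\log y^-\|_\infty: y^+\in Y^+,\ y^-\in Y^-\}.$$

**4.5 Lemma.** Given two cells, $\mathrm{poly}(n)$ operations produce $y^\pm\in Y^\pm$ and a number $2^D$ with

$$\|\log y^+-\log y^-\|_\infty\le D\le\tfrac98D^*.$$

If $D^*>0$, then $2^{kD^*}$ is a product of $O(n)$ basic numbers for some integer $1\le k\le4\nu$.

*Proof.* See Appendix. □

**4.6 Lemma.** Let each of $a_1,\dots,a_T$ be a product of $O(n)$ basic numbers formed from the same data. If $a_1\ge2$ and $a_{t+1}\ge a_t^2$ for all $t$, then $T=O(n^4\log n)$.

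*Proof.* See Appendix. □

**4.7 The Search.** Below, returning the index $0$ means returning no index.

(0) *Initialization.* If some $Q_k$ is empty, return $u$ and no index. Otherwise let $\mu=m$. Complete and classify the vector

$$y_0=\mu^{-1/2},\qquad y_{0'}=\mu^{1/2},\qquad y_R=0.\tag{4.7}$$

If the result is narrow, return $u$ and its index.

(1) *Descent.* While the latest cell is wide, call it $Y^+$ and let $\varphi=\max_jv^0_jv^0_{j'}$. If $\varphi=0$, return the solution $v^0$. Otherwise put $\mu=\varphi^2/(8\nu^4m)$, and complete and classify (4.7) again. Call the first narrow cell $Y^-$.

(2) *Bisection.* Compute $y^\pm$ and $2^D$ by Lemma 4.5. If $2^D\le\nu^8$, go to (3). Otherwise form

$$y=2^{-D/2}\max(y^+,y^-)$$

and raise $y_{0'}$ to $1/y_0$. Complete and classify $y$. Its cell replaces $Y^+$ if it is wide and $Y^-$ if it is narrow. Repeat (2).

(3) *Termination.* Let $s^\pm,\mu^\pm$ correspond to $y^\pm$.

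- *Case 1: some complementary pair $\{l,l'\}\subseteq B$ has $u_lu_{l'}>\mu^-$.* Take the point $z$ given by Lemma 4.4 for $y^+$. Apply halvings until its gap is at most $\mu^-/(K^2N^4\rho^2)$. Apply Lemma 2.4 with this number to obtain $\tilde u$. Return $\tilde u$ and an index $j\in\{l,l'\}$ with $\tilde u_j<u_j/\rho$.
- *Case 2: there is no such pair.* Obtain $\tilde u$ by lowering $u$ according to the inequalities $\bar z_k\le Hs^+_k$ $(k\in R)$ and $\bar z_{l'}\le H\mu^+/u_l$ $(l\in B)$. Return $\tilde u$ and the index of $Y^-$. □

*Proof of Proposition 3.1.* We treat the four steps in order.

*Step (0).* Suppose (a) fails for $\tilde u=u$. Then $\bar z_R\le u_R/(2\nu^2)$. Hence $\Delta=\hat z-\bar z$ lies in $C$, with $\Delta_R\ge u_R/(2\nu)$ and $|\Delta|\le u$. So $\pi(\Delta)/\Delta_k\in Q_k$ for each $k\in R$, and no $Q_k$ is empty.

In the first pass of the completion $S=\{0,0'\}$. Since $\pi_0(\Delta)\le1$ and $\pi_{0'}(\Delta)\le m$, we have $\lambda_k\le1/(\Delta_ky_0)$. Also $\zeta_k\le u_ky_0$, so the pass has $t=1$. Consequently

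$$s_k\ge\Delta_k/\nu\ge u_k/(2\nu^2)\ge\bar z_k\qquad(k\in R).$$

Together with $\bar z\le u$, this gives $\pi(\bar z)\le s$. If the result is narrow with index $j$, then $\bar z\notin V_j$ by (4.6). Thus $j\in B$ and $\bar z_j<u_j/\rho$, which is (b).

*Step (1).* For a wide vector, (4.4) and $v^0\le u$ give $\varphi\le\min\{4\nu^4\mu,m\}$. Successive positive values of $\varphi$ therefore satisfy

$$m/\varphi_{t+1}\ge2(m/\varphi_t)^2\ge2.$$

Each $m/\varphi_t$ is a product of four basic numbers. By Lemma 4.6, the step ends after $O(n^4\log n)$ repetitions.

*Step (2).* The vector $2^{-D/2}\max(y^+,y^-)$ is admissible, because $2^{-D}y^+_iy^-_{i'}\le y_i^+y^+_{i'}\le1$. After completion, Lemma 4.3 gives, for both signs,

$$2^{-D/2}y^\pm\le y\le\nu^22^{D/2}y^\pm.$$

Since $D>8\log\nu$, the new distance between the cells is at most

$$D/2+2\log\nu\le\tfrac34D\le\tfrac{27}{32}D^*.$$

All distances before the last exceed 1. List them in increasing order and keep every $g$-th, where $g=O(\log n)$ satisfies $(32/27)^g\ge8\nu$. Along this subsequence the numbers $kD^*$ of Lemma 4.5 at least double. Lemma 4.6 shows that there are $O(n^4\log^2n)$ repetitions.

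Each repetition in Steps (1) and (2) uses $O(n^2)$ LPs. This gives the stated count.

*Step (3).* Here $s^+\le\nu^{16}s^-$, and in particular $\mu^+\le\nu^{16}\mu^-$.

In Case 1 the starting gap is at most $5\nu^{21}\mu^-$, so $O(\log(nK\rho))$ halvings suffice. Lemma 2.4 gives

$$\tilde u_l\tilde u_{l'}\le\mu^-/\rho^2<u_lu_{l'}/\rho^2.$$

The required index $j$ therefore exists. It satisfies $\bar z_j<u_j/\rho$, so (b) holds.

In Case 2, $\tilde u$ is a bound by Lemma 4.4. Let $j$ be the index of $Y^-$. If $\bar z\notin V_j$, then (b) holds. Otherwise (4.6) gives $i\in I$ with $\pi_i(\bar z)>s_i^-$. We have $i\ne0$ because $\bar z\le u$. Note that $H\nu^{16}\le G\rho$. If $i\in R$, then

$$\bar z_i>s_i^-\ge\nu^{-16}s_i^+\ge\tilde u_i/(G\rho),$$

which is (a). If $i=0'$, then $u_l\bar z_{l'}>\mu^-$ for some $l\in B$. Hence $u_lu_{l'}>\mu^-$, so $l'\notin B$ by the definition of Case 2. Moreover

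$$\bar z_{l'}>\mu^-/u_l\ge\nu^{-16}\mu^+/u_l\ge\tilde u_{l'}/(G\rho).$$

Again (a) holds. □

## APPENDIX

*Proof of Lemma 2.1 (ii).* For $z,v\in\mathcal F$ let $d_i=(z_i-v_i)(z_{i'}-v_{i'})$, $1\le i\le n$. Then $\sum_i d_i=f(z)+f(v)-\langle z,v\rangle$, so (1.2) gives

$$\langle z,v\rangle\le f(z)+f(v)+4\kappa\sum_i\max\{d_i,0\}.\tag{A.1}$$

First suppose $z>0$. For $0\le\alpha<1$ consider the equations

$$v\in\mathcal F,\qquad v_iv_{i'}=(1-\alpha)z_iz_{i'}\quad(1\le i\le n).\tag{A.2}$$

If they hold and $d_i>0$, then $v_i/z_i$ and $v_{i'}/z_{i'}$ both lie in $[1-\alpha,1]$. Thus $d_i\le\alpha^2z_iz_{i'}$, and

$$\langle z,v\rangle\le(2-\alpha+4\kappa\alpha^2)f(z).\tag{A.3}$$

The set of $\alpha$ for which (A.2) is solvable contains $0$. It is closed in $[0,1)$ because (A.3) bounds $v$. It is open by the implicit function theorem. Indeed, a null vector $\xi$ of the Jacobian satisfies $\xi_i(M\xi)_i=-(v_{i'}/v_i)\xi_i^2$ for all $i$, and (1.2) forces $\xi=0$. So (A.2) is solvable for $\alpha=1/(2K)$, and (A.3) gives $\langle z,v\rangle\le(2-\theta)f(z)$.

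For general $z\in\mathcal F$, add $\varepsilon>0$ to every coordinate. The resulting $z^\varepsilon$ is feasible for a vector $q^\varepsilon$ tending to $q$. We obtain $v^\varepsilon$, feasible for $q^\varepsilon$, with

$$\langle z,v^\varepsilon\rangle\le\langle z^\varepsilon,v^\varepsilon\rangle\le(2-\theta)f(z^\varepsilon).$$

The right-hand sides for which a fixed linear system is solvable form a closed set. Letting $\varepsilon\to0$ proves $(C_\theta)$.

A quadratic function bounded below on a nonempty polyhedron attains its minimum [5]. By $(C_\theta)$, every feasible point with $f>0$ has a feasible descent direction. Hence a solution $\bar z$ exists. For $v=\bar z$ we have $d_i\le z_iz_{i'}$, and (A.1) gives $(A_K)$. □

*Proof of Lemma 2.2.* At the current point $z$, let $v$ minimize $\langle z,\cdot\rangle$ over $\mathcal F$, and move to $(1-t)z+tv$. By $(C_\theta)$, for $0\le t\le1$,

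$$f((1-t)z+tv)\le(1-\theta t)f(z)+t^2f(v).\tag{A.4}$$

We work in rounds. Let $\mu>0$ be the gap at the start of a round, and put

$$\Gamma=2^{10}n^3/\theta,\qquad \delta=16n^2/\Gamma,\qquad \tau=\theta/(4\Gamma).$$

If $f(v)\le\Gamma\mu$, take an *ordinary* step $t=\tau$. Otherwise take a *centering* step $t=\sqrt{\delta\mu/f(v)}<4n/\Gamma$. End the round when $f\le\mu/2$, or after $\lceil1/(8\tau)\rceil$ ordinary steps. By (A.4), an ordinary step lowers $f$ by at least $\theta\tau\mu/4$, and a centering step raises it by at most $\delta\mu$.

We claim that a round has at most $n$ centering steps. Until an $(n+1)$-st is taken, $f\le2\mu$ and the step sizes sum to at most $1/4$. At a centering step choose $i$ with $v_iv_{i'}\ge f(v)/n>\Gamma\mu/n$. Since

$$2\sqrt{z_iz_{i'}v_iv_{i'}}\le\langle z,v\rangle\le4\mu,$$

we have $z_iz_{i'}<\delta\mu/(4n)$ before the step. After it, this product is at least $t^2f(v)/n=\delta\mu/n$. Each later step multiplies the product by at least $(1-t)^2$, so it stays at least $\delta\mu/(2n)$. The first $n+1$ centering steps would therefore choose distinct pairs, which is impossible.

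Thus a round uses $O(n^3/\theta^2)$ LPs. It ends with $f\le\mu/2$ or with

$$f\le\mu-\theta\mu/32+n\delta\mu=(1-\theta/64)\mu.$$

Hence $O(1/\theta)$ rounds halve the gap. □

*Proof of Lemma 2.3.* Let $\bar z$ satisfy $(A_K)$. With $N$ LPs find $z^0\in\mathcal F$ of maximal support. Put $u_j=Kf(z^0)/z^0_{j'}$ if $z^0_{j'}>0$, and $u_j=\infty$ otherwise. Tighten $u$, allowing infinite values, and let $U=\{j:u_j=\infty\}$. If $U$ is empty we are done.

Otherwise $z_{j'}$ vanishes on $\mathcal F$ for each $j\in U$. The sum of rays from the unbounded LPs is a recession direction $d$ of $\mathcal F$ with support exactly $U$.

Let $O$ be the complement of $U$. Gaussian elimination gives an affine map $\Lambda$ such that $(z_O,\Lambda z_O)$ satisfies $w=Mx+q$ whenever $z$ does. From its coefficients compute $\beta$ with $|\Lambda z_O|\le\beta d_U$ for all $0\le z_O\le u_O$.

Replace $\bar z_U$ by $\Lambda\bar z_O+\beta d_U$. The new point is feasible. Its gap and the values $\langle z,\bar z\rangle$, $z\in\mathcal F$, are unchanged, because the coordinates complementary to $U$ vanish on $\mathcal F$. It has the bound $(u_O,2\beta d_U)$. □

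*Proof of Lemma 4.5.* Take the at most $2\nu$ numbers $\log y^\pm_i$ as variables. Call a variable or its negative a *literal*. Each nontrivial inequality defining a cell has the form $a-b\le c$, where $a,b$ are literals and $2^c$ is a product of $O(1)$ basic numbers. The distance constraints have the same form with $c=D$.

We use the doubling construction of [7]. Form a graph on the literals, in which $a-b\le c$ gives arcs $b\to a$ and $-a\to-b$ of length $c$. A solution of the inequalities gives a feasible potential. Conversely, a feasible potential $\psi$ gives the solution $a=(\psi(a)-\psi(-a))/2$. So the system is solvable if and only if there is no negative cycle. Cycles without distance arcs are nonnegative, since the cells are nonempty.

For $1\le k\le4\nu$, let $\ell_k$ be the least length, at $D=0$, of a closed walk with at most $4\nu$ arcs, exactly $k$ of them distance arcs. Ignore $k$ if there is no such walk. Dynamic programming as in [9] computes these numbers, and

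$$D^*=\max\{0,\ \max_k(-\ell_k/k)\}.$$

This proves the last assertion of the lemma.

Choose dyadic rationals $c_k\in[1/k,\,9/(8k)]$ with $O(\log n)$ bits, and let $D=\max\{0,\max_k(-c_k\ell_k)\}$. Then $D^*\le D\le\frac98D^*$, and a shortest path computation gives $y^\pm$.

We have only added, subtracted, halved and compared logarithms. On the numbers themselves these are multiplications, divisions, square roots and comparisons. No logarithm needs to be evaluated. □

*Proof of Lemma 4.6.* We use a pigeonhole argument of the kind used for Siegel's lemma. Let $\xi\in\mathbb R^r$, $r=O(n^2)$, list the data. Expanding the determinants shows that each $a_t$ is the value at $\xi$ of a quotient of two integer polynomials. For some $d=O(n^3)$, these polynomials have degree at most $d$, and the absolute values of the coefficients of each sum to at most $2^d$.

Put $k=r+2$, and let $E=2^g$ be the least power of two exceeding $(3kd)^{r+1}$. Suppose that $T>(r+1)g$. Taking every $g$-th term gives numbers

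$$b_i=\Phi_i(\xi)/\Psi_i(\xi)\quad(1\le i\le k),\qquad b_1\ge2,\qquad b_{i+1}\ge b_i^E.$$

By induction, $b_{i+1}\ge2(b_1\cdots b_i)^{E-1}$. Order the monomials $\prod_ib_i^{\alpha_i}$, $0\le\alpha_i<E$, lexicographically with $\alpha_k$ most significant. Each is then at least twice its predecessor, so all their subset sums are distinct. It follows that the $E^k$ polynomials

$$\prod_i\Phi_i^{\alpha_i}\Psi_i^{E-1-\alpha_i}$$

have $2^{E^k}$ distinct subset sums.

On the other hand, each subset sum has degree at most $kdE$, and there are at most $(3kdE)^r$ monomials of such degree. Its coefficients are integers of absolute value at most $E^k2^{kdE}\le2^{2kdE}$. So there are at most $2^{(3kdE)^{r+1}}$ different sums. Hence

$$E^{r+2}\le(3kdE)^{r+1},$$

contrary to the choice of $E$. Therefore $T\le(r+1)g=O(n^4\log n)$. □
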